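# Random-subspace Ellipsoidal Trust Regions without Eigenvalue Clipping: A Sharp Threshold on the Update Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free method RETRO of Chen and Xie samples a subspace from its ellipsoidal trust region, rescales the ellipsoid both globally and along that subspace, and then clips its eigenvalues. Its analysis depends on the clipping. We ask whether the ellipsoid can regulate its own shape, and show that the answer is decided by the sign of a $2\times2$ determinant $\Gamma$ of logarithms of the update factors. If $\Gamma>0$, an unclipped version of the method reaches gradient norm $\epsilon$ in $\mathcal O(n\epsilon^{-2})$ expected evaluations for every fixed subspace dimension. This is the best order known for balls, and the initial size and condition number enter only through additive logarithmic terms. If $\Gamma<0$, the method fails on every smooth strongly convex function, with probability tending to one as the radius $\Delta_0$ of the initial ball tends to zero. If $\Gamma=0$, which includes doubling and halving, the number of iterations grows at least like a power of $1/\Delta_0$. For one-dimensional subspaces, almost-sure global convergence holds exactly when $\Gamma\ge0$.

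**Keywords** Derivative-free optimization · Randomized subspace methods · Ellipsoidal trust regions · Non-convergence

**Mathematics Subject Classification** 90C56 · 65K05 · 60B20

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ has a Lipschitz continuous gradient but only its values are available. Random-subspace trust-region methods model $f$ on a subspace of small dimension $p$ that is redrawn at each iteration [4, 7]. With ball trust regions and fixed $p$, they find a point with gradient norm at most $\epsilon$ in $\mathcal O(n\epsilon^{-2})$ evaluations, which is the best known order [5, 6].

Chen and Xie [8] recently proposed RETRO, in which the trust region is an ellipsoid $\{s:s^\top S_ks\le\Delta_k^2\}$. An expansion scales it by $\gamma_{\rm inc}^{\rm ful}>1$ and stretches it by a further factor $\gamma_{\rm inc}^{\rm sub}>1$ along the sampled subspace. A contraction uses factors $\gamma_{\rm dec}^{\rm ful},\gamma_{\rm dec}^{\rm sub}\in(0,1)$. Under their metric-guided sampling rule, long axes are sampled more often, so the shape and the sampling reinforce each other. RETRO limits this feedback by clipping the eigenvalues of $S_k$ to an interval $[\underline\lambda_S,\overline\lambda_S]$. The resulting complexity bound grows at least linearly in $\overline\lambda_S/\underline\lambda_S$.

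We ask what the feedback does when it is left alone. Set
$$a_+:=\log\gamma_{\rm inc}^{\rm sub},\quad a_-:=-\log\gamma_{\rm dec}^{\rm sub},\quad b_+:=\log\gamma_{\rm inc}^{\rm ful},\quad b_-:=-\log\gamma_{\rm dec}^{\rm ful},$$
and
$$\Gamma:=a_-b_+-a_+b_-.$$
The global factors cancel when a fraction $b_-/(b_++b_-)$ of the updates are expansions. At that frequency, the average logarithm of the subspace factor is $-\Gamma/(b_++b_-)$. This suggests that long axes are worn down when $\Gamma>0$ and run away when $\Gamma<0$. For the unclipped method stated in Algorithm 1, we prove the following.

- If $\Gamma>0$, the expected number of iterations is $\mathcal O(n\epsilon^{-2})$ plus logarithmic terms in the initial data, for every fixed $p<n$ (Theorem 3.9).
- If $\Gamma<0$ and the initial ball is small, then with high probability the sampled subspaces converge and the gradient stays away from zero (Theorem 4.3).
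- If $\Gamma=0$, the same trap lasts for a power of $1/\Delta_0$ iterations (Theorem 4.3). For $p=1$, the method eventually escapes and converges (Theorem 5.2).

The factors $2$ and $1/2$ used in the experiments of [8] lie exactly on the threshold.

Existing analyses of ellipsoidal trust regions require the norms to be uniformly equivalent [8, 9, 11, 13]. Similarly, the analysis of success-based evolution strategies by Akimoto et al. [1] assumes a covariance matrix with bounded condition number. Theorem 3.9 needs no such bound and loses nothing in $n$ or $\epsilon$. Vihola [16] studied the analogous question of removing a covariance safeguard from the adaptive Metropolis algorithm. Huang and Zhang [12] found a threshold for non-convergence of probabilistic direct search, where a scalar step size vanishes because descent directions are too rare. The failure found here has a different cause: for any fixed shape, a sufficiently small ellipsoid succeeds with probability close to one, and it is the shape that degenerates.

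Our proofs borrow several tools. Trace and determinant potentials come from quasi-Newton theory [3]. Lemma 3.5 adapts the barrier method of Batson, Spielman, and Srivastava [2], in the randomized form of Srivastava and Vershynin [14]. Metric-guided sampling is a randomized range finder, and Lemma 2.2(iii) uses the argument of Halko, Martinsson, and Tropp [10]. The main new ingredient is the shape potential of Proposition 3.8.

Section 2 states the algorithm and the properties of one update. Section 3 treats $\Gamma>0$, Section 4 gives the lower bounds for $\Gamma\le0$, and Section 5 proves convergence at the threshold for $p=1$. Section 6 concludes.

### 1.1 Notation

Throughout, $1\le p<n$. For $C\succ0$, the eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$, and we set
$$\sigma_i:=\sqrt{\lambda_i},\qquad \tau_i:=\frac1n\sum_{j\ge i}\lambda_j,\qquad v:=(\det C)^{1/n},\qquad \operatorname{cond}(C):=\frac{\lambda_1}{\lambda_n}.$$
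The argument $C$ is displayed when needed. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $(t)_+:=\max\{t,0\}$. A Gaussian matrix has independent standard normal entries.

The letter $c$ denotes a positive constant that may change between occurrences. In Sections 2 and 3 it depends only on $p$ and the four update factors. In Sections 4 and 5 it may also depend on $n$ and the problem.

## 2 Unclipped ellipsoidal trust-region framework

We first state the method. We then describe how one update changes the spectrum of the ellipsoid, and collect estimates for the sampled subspace.

### 2.1 Algorithm

Algorithm 1 is RETRO with metric-guided sampling and a single acceptance threshold ($\eta_1=\eta_2$ in [8]). The clipping and the bounds on the radius are removed. The criticality test of [8] depends on which pair $(S_k,\Delta_k)$ represents the ellipsoid, and clipping was what fixed the scale of this pair. Step 2 now fixes it, without changing the ellipsoid.

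**Algorithm 1** (Unclipped RETRO). Choose $x_0$, $S_0\succ0$, $\Delta_0>0$, $\eta\in(0,1)$, $\mu>0$, and the four update factors. For $k=0,1,2,\ldots$:

1. Draw a Gaussian $Z_k\in\mathbb R^{n\times p}$ and let $U_k$ be its Gram–Schmidt orthonormalization. Let $Q_k$ be an orthonormal basis of $\operatorname{col}(S_k^{-1/2}U_k)$, and put $\Pi_k:=Q_kQ_k^\top$.
2. Replace $(S_k,\Delta_k)$ by $(tS_k,\sqrt t\Delta_k)$, with $t>0$ chosen so that $P_k:=(Q_k^\top S_kQ_k)^{-1/2}$ has norm one.
3. Build a model $\widehat m_k$ of $\widehat s\mapsto f(x_k+Q_k\widehat s)$, of degree at most two, on the ball of radius $r_k:=\Delta_k\|P_k\|$.
4. If $\mu\|P_k\nabla\widehat m_k(0)\|\ge r_k$, compute a step $s_k=Q_k\widehat s_k$ with $s_k^\top S_ks_k\le\Delta_k^2$, and set
$$\rho_k:=\frac{f(x_k)-f(x_k+s_k)}{\widehat m_k(0)-\widehat m_k(\widehat s_k)}.$$
The iteration is *successful* if this test is passed and $\rho_k\ge\eta$.
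5. If it is successful, set $x_{k+1}=x_k+s_k$ and $(\gamma_k^{\rm sub},\gamma_k^{\rm ful})=(\gamma_{\rm inc}^{\rm sub},\gamma_{\rm inc}^{\rm ful})$. Otherwise, set $x_{k+1}=x_k$ and $(\gamma_k^{\rm sub},\gamma_k^{\rm ful})=(\gamma_{\rm dec}^{\rm sub},\gamma_{\rm dec}^{\rm ful})$.
6. Set $\Delta_{k+1}=\gamma_k^{\rm ful}\Delta_k$ and $S_{k+1}=M_kS_kM_k$, where $M_k:=I+(1/\gamma_k^{\rm sub}-1)\Pi_k$.

In the theorems, $S_0$ and $\Delta_0$ denote the input values. We describe the ellipsoid by $C_k:=\Delta_k^2S_k^{-1}$, so its semi-axes are $\sigma_i(C_k)$. Put $g_k:=\nabla f(x_k)$ and $h_k:=C_k^{1/2}g_k$. The columns of $S_k^{-1/2}U_k$ are an $S_k$-orthonormal basis of $\operatorname{col}(Q_k)$. Hence $\Delta_k^2Q_kP_k^2Q_k^\top=C_k^{1/2}U_kU_k^\top C_k^{1/2}$, as in [8, Section 3.4], and
$$r_k^2=\|U_k^\top C_kU_k\|,\qquad \Delta_k\|P_kQ_k^\top g_k\|=\|U_k^\top h_k\|.\tag{1}$$

### 2.2 Ellipsoid update

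For a generic iteration, let $\Pi$ be the orthogonal projector onto $\operatorname{col}(C^{1/2}Z)$. Given a subspace factor $\gamma>0$, define
$$D:=I+(\gamma-1)\Pi\qquad\text{and}\qquad C':=DCD.$$
The next matrix is $(\gamma^{\rm ful})^2C'$. The following lemma records what we need about $C'$.

**Lemma 2.1.**

(i) *Each ratio $\lambda_i(C')/\lambda_i(C)$ lies between $1$ and $\gamma^2$, and $\det C'=\gamma^{2p}\det C$.*

(ii) $\operatorname{tr}C'=\operatorname{tr}C+(\gamma^2-1)\operatorname{tr}(\Pi C)=\gamma^2\operatorname{tr}C+(1-\gamma^2)\|(I-\Pi)C^{1/2}\|_F^2$.

(iii) *$(C')^{-1}$ has the same eigenvalues as $C^{-1}+(\gamma^{-2}-1)Z(Z^\top CZ)^{-1}Z^\top$.*

(iv) *For $s\ge0$,*
$$\log\det(I+sC')\le\log\det(I+sC)+2p\log\gamma+(\gamma^{-2}-1)_+\operatorname{tr}\big(\Pi(I+sC)^{-1}\big).$$

*Proof.* The matrix $C'$ is similar to $C^{1/2}D^2C^{1/2}$, and $D^{\pm2}=I+(\gamma^{\pm2}-1)\Pi$. Together with $\Pi=C^{1/2}Z(Z^\top CZ)^{-1}Z^\top C^{1/2}$, this gives (i)–(iii). For (iv), write $\det(I+sC')=\gamma^{2p}\det(I+sC+(\gamma^{-2}-1)\Pi)$ and use the concavity of $\log\det$. ∎

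### 2.3 Subspace sampling

Let $Z$ be Gaussian. The first column $u$ of $U$ is then uniform on the unit sphere. In an ordered eigenbasis of $C$, split $Z$ into its first $p$ rows $Z^{(1)}$ and its remaining rows $Z^{(2)}$. Define
$$\xi:=\frac{\lambda_{\min}(Z^\top CZ)}n,\qquad\Theta:=Z^{(2)}(Z^{(1)})^{-1},\qquad\omega:=1+\|\Theta\|.$$
The law of $\Theta$ does not depend on $C$. The next estimates hold regardless of the condition number.

**Lemma 2.2.** *Let $\delta,s>0$.*

(i) *For nonzero $M\succeq0$, $\;\mathbb P(u^\top Mu\le\delta\operatorname{tr}M/n)\le5\sqrt\delta$.*

(ii) *$\mathbb P(\xi\le\delta\tau_p)\le c\sqrt\delta$ and $\mathbb P(\xi\le s)\le p\,\big(ep^3s\operatorname{tr}(C^{-1})/n\big)^{(n-p+1)/2}$.*

(iii) *$\|(I-\Pi)C^{1/2}\|\le\omega\sigma_{p+1}$ and $\|C^{-1/2}\Pi\|\le\omega/\sigma_p$. Moreover, $\mathbb E\,\omega^q<\infty$ for $q\in(0,1)$, and*
$$\mathbb E\|(I-\Pi)C^{1/2}\|_F^2\le c\,(\tau_{p+1}/\tau_1)^{1/4}\operatorname{tr}C.$$

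*Proof.* Let $Y=\sum_{i=1}^mw_i\zeta_i^2$, with weights $w_i>0$ of geometric mean $\bar w$ and independent standard normal $\zeta_i$. For $t>0$, we have $\mathbb P(Y\le y)\le e^{ty}\prod_i(1+2tw_i)^{-1/2}$. The choices $t=1/(2y)$ and $t=m/(2y)$ give
$$\mathbb P(Y\le y)\le\sqrt{ey/\mathbb EY}\qquad\text{and}\qquad\mathbb P(Y\le y)\le\big(ey/(m\bar w)\big)^{m/2}.\tag{2}$$

(i) Write a Gaussian vector as $z=\|z\|u$. The two factors are independent, and $\mathbb P(\|z\|^2\le2n)\ge1/2$. The probability in question is therefore at most $2\,\mathbb P(z^\top Mz\le2\delta\operatorname{tr}M)\le2\sqrt{2e\delta}$.

(ii) Let $d_j$ be the distance from the $j$th column of $C^{1/2}Z$ to the span of the other columns. The negative second moment identity (see [15]) states that $\operatorname{tr}(Z^\top CZ)^{-1}=\sum_jd_j^{-2}$. Thus $pn\xi\ge\min_jd_j^2$.

Given the other columns, $d_j^2$ is a Gaussian quadratic form whose matrix is $C$ minus a matrix of rank $p-1$. By interlacing, it stochastically dominates $Y=\sum_{i\ge p}\lambda_i\zeta_i^2$. Hence $\mathbb P(\xi\le s)\le p\,\mathbb P(Y\le pns)$. Now apply Inequalities (2), with $\mathbb EY=n\tau_p$, $m=n-p+1\ge n/p$, and $\bar w\ge m/\operatorname{tr}(C^{-1})$.

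(iii) The same distance argument gives $\mathbb P(\|(Z^{(1)})^{-1}\|_F>t)\le c/t$. Since $Z^{(2)}$ is independent of $Z^{(1)}$, it follows that $\mathbb E\,\omega^q<\infty$.

Write $C^{1/2}=\operatorname{diag}(\Sigma_1,\Sigma_2)$. Since $I-\Pi$ annihilates $C^{1/2}Z(Z^{(1)})^{-1}$,
$$(I-\Pi)C^{1/2}=(I-\Pi)\begin{pmatrix}0&0\\-\Sigma_2\Theta&\Sigma_2\end{pmatrix}.$$
This gives the first norm bound. The second follows from $\|C^{-1/2}\Pi\|=\max_{y\ne0}\|Zy\|/\|C^{1/2}Zy\|$, because $\|Zy\|\le\omega\|Z^{(1)}y\|$ and $\|C^{1/2}Zy\|\ge\sigma_p\|Z^{(1)}y\|$.

Finally, the ratio $\|(I-\Pi)C^{1/2}\|_F^2/\operatorname{tr}C$ is at most one. Its mean given $Z^{(1)}$ is also at most $(\tau_{p+1}/\tau_1)(1+\|(Z^{(1)})^{-1}\|_F^2)$, and hence at most the fourth root of this quantity. That root has expectation at most $c(\tau_{p+1}/\tau_1)^{1/4}$. ∎

## 3 Convergence and complexity analysis

The usual analysis needs a lower bound on the alignment probability that holds at every iteration, and no such bound is available without clipping. We instead construct a nonnegative function of the shape that, on elongated ellipsoids, changes by at most about $\log\gamma^{\rm sub}$. It limits the number of contractions in terms of the number of expansions. The volume gives a limit in the opposite direction, and the two can be combined when $\Gamma>0$.

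Let $\mathcal F_{k-1}$ be the history before $Z_k$ is drawn, and let $K_\epsilon:=\inf\{k:\|g_k\|\le\epsilon\}$. We use the assumptions of [8] on the objective, models, and steps. Their constants do not depend on $k$, $S_0$, or $\Delta_0$.

**Assumption 3.1.** The gradient of $f$ is Lipschitz continuous, and $f\ge f_{\rm low}$.

**Assumption 3.2.** We have $\|\nabla^2\widehat m_k\|\le\kappa_H$ and, for $\|\widehat s\|\le r_k$,
$$|f(x_k+Q_k\widehat s)-\widehat m_k(\widehat s)|\le\kappa_{ef}r_k^2,\qquad\|Q_k^\top\nabla f(x_k+Q_k\widehat s)-\nabla\widehat m_k(\widehat s)\|\le\kappa_{eg}r_k.$$

**Assumption 3.3.** For some $c_{\rm tr}>0$, each computed step satisfies
$$\widehat m_k(0)-\widehat m_k(\widehat s_k)\ge c_{\rm tr}\|P_k\nabla\widehat m_k(0)\|\min\left\{\Delta_k,\frac{\|P_k\nabla\widehat m_k(0)\|}{\|P_k\nabla^2\widehat m_kP_k\|+1}\right\}.$$

The interpolation models of [8, Section 2.4] use at most $(p+1)(p+2)/2$ points. They satisfy Assumption 3.2 with constants depending only on $p$ and the Lipschitz constant of $\nabla f$.

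### 3.1 Successful iterations

The next lemma is the standard trust-region argument. Because of Step 2, its constants do not involve the shape.

**Lemma 3.4.** *Under Assumptions 3.1–3.3, there are $\kappa_1,\kappa_2>0$, depending only on $\mu,\eta,c_{\rm tr},\kappa_{ef},\kappa_{eg},\kappa_H$, with the following properties.*

(i) *If iteration $k$ is successful, then $f(x_k)-f(x_{k+1})\ge\kappa_1\max\{r_k^2,\|U_k^\top h_k\|\}$.*

(ii) *If $\|U_k^\top h_k\|\ge\kappa_2r_k^2$, then iteration $k$ is successful.*

*Proof.* Put $\psi:=\Delta_k\|P_k\nabla\widehat m_k(0)\|$. Since $\|P_k\|=1$ and $\Delta_k=r_k$, Equations (1) give $\big|\psi-\|U_k^\top h_k\|\big|\le\kappa_{eg}r_k^2$. The test in Step 4 reads $\mu\psi\ge r_k^2$. When it is passed, the predicted decrease is at least $\kappa_{\rm cd}\psi$, where $\kappa_{\rm cd}:=c_{\rm tr}\min\{1,1/(\mu(\kappa_H+1))\}$. This proves (i) with $\kappa_1:=\eta\kappa_{\rm cd}/\max\{\mu,1+\mu\kappa_{eg}\}$.

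It also gives $|1-\rho_k|\le2\kappa_{ef}r_k^2/(\kappa_{\rm cd}\psi)$. Thus (ii) holds with $\kappa_2:=\kappa_{eg}+\max\{1/\mu,\,2\kappa_{ef}/((1-\eta)\kappa_{\rm cd})\}$. ∎

### 3.2 The shortest axis

In this subsection and the next, $\gamma=\gamma_{\rm dec}^{\rm sub}$ unless an expansion is specified. We need a substitute for $\lambda_n$ that moves by a relative amount of order $1/n$ in one contraction. Set $\alpha:=\gamma^2/(16e^3p^4)$, and let $\ell=\ell(C)$ be the unique solution in $(0,\lambda_n)$ of
$$\sum_{i=1}^n\frac{\ell}{\lambda_i-\ell}=\alpha n.$$
The function $\ell$ is homogeneous of degree one and increasing in each eigenvalue. It satisfies $\ell\ge\alpha\lambda_n/2$ and $\operatorname{tr}(C^{-1})\le\alpha n/\ell$. The next lemma shows that it moves even less when it is small compared with $\tau_p$.

**Lemma 3.5.** *The variable $X:=n(\ell(C)/\ell(C')-1)$ is nonnegative, $\mathbb EX^2\le c$, and $\mathbb EX\le c(\ell/\tau_p)^{1/8}$.*

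*Proof.* Lemma 2.1(i) gives $0\le X\le(\gamma^{-2}-1)n$. Scale $C$ so that $\ell=1$, and put $B:=C^{-1}\prec I$. Fix $0<x\le(\gamma^{-2}-1)n$ and define
$$t:=\frac xn,\quad G_t:=((1+t)I-B)^{-1},\quad Y_1:=\frac{\operatorname{tr}(Z^\top G_tZ)}n,\quad Y_2:=\frac{\operatorname{tr}(Z^\top G_t^2Z)}{\operatorname{tr}G_t^2}.$$
Then $\operatorname{tr}(BG_0)=\alpha n$ and $\operatorname{tr}G_t\le\operatorname{tr}G_0=(1+\alpha)n\le2n$.

The eigenvalues of $BG_0$ and $G_t$ are increasing functions of those of $B$. Chebyshev's sum inequality therefore gives $\operatorname{tr}(BG_0G_t)\ge\alpha\operatorname{tr}G_t$. Also, $\operatorname{tr}G_t^2\le\operatorname{tr}(G_0G_t)=\operatorname{tr}G_t+\operatorname{tr}(BG_0G_t)$. Consequently,
$$\operatorname{tr}G_0-(1+t)\operatorname{tr}G_t=t\operatorname{tr}(BG_0G_t)\ge\frac{\alpha t}2\operatorname{tr}G_t^2.\tag{3}$$

By Lemma 2.1(iii), the eigenvalues of $(C')^{-1}$ are at most those of $\widetilde B:=B+ZZ^\top/(\gamma^2n\xi)$. If $Y_1\le\gamma^2\xi/2$, then $\widetilde B\prec(1+t)I$, and the Woodbury formula gives
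$$\operatorname{tr}((1+t)I-\widetilde B)^{-1}\le\operatorname{tr}G_t+\frac{2Y_2}{\gamma^2n\xi}\operatorname{tr}G_t^2.$$
If also $Y_2\le\alpha\gamma^4\xi x/4$, then Inequality (3) and $1+t\le\gamma^{-2}$ yield $(1+t)\operatorname{tr}((1+t)I-\widetilde B)^{-1}\le(1+\alpha)n$. This means that $\ell(\widetilde B^{-1})\ge1/(1+t)$, so $X\le x$. Hence
$$\{X>x\}\subseteq\{Y_1>\gamma^2\xi/2\}\cup\{Y_2>\alpha\gamma^4\xi x/4\}.\tag{4}$$

For $0\preceq M\preceq I/4$, we have $\mathbb E\exp(\operatorname{tr}Z^\top MZ)=\det(I-2M)^{-p/2}\le e^{2p\operatorname{tr}M}$. Taking $M=tG_t/4$ and $M=G_t^2/(4\operatorname{tr}G_t^2)$ gives
$$\mathbb P(Y_1>8p)\le e^{-px}\qquad\text{and}\qquad\mathbb P(Y_2>y)\le e^{p/2-y/4}.$$
By Lemma 2.2(ii) and the choice of $\alpha$, we also have $\mathbb P(\xi\le16p/\gamma^2)\le pe^{-n/p}\le pe^{-\gamma^2x/p}$. Inclusion (4) now gives $\mathbb P(X>x)\le ce^{-x/c}$, so $\mathbb EX^2\le c$.

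For the last claim, we may assume that $\varrho:=1/\tau_p\le1$. Lemma 2.2(ii) gives $\mathbb P(\xi\le\varrho^{-1/2})\le c\varrho^{1/4}$. Since $\mathbb EY_1\le2p$ and $\mathbb EY_2=p$, Inclusion (4) and Markov's inequality give $\mathbb P(X>\varrho^{1/4})\le c\varrho^{1/4}$. By Cauchy–Schwarz, $\mathbb EX\le\varrho^{1/4}+c\varrho^{1/8}$. ∎

### 3.3 A potential for the shape

An ellipsoid can be elongated in two ways. It may have at most $p$ long axes, which the sampled subspace nearly contains. It may instead have many long axes, whose span nearly contains the sampled subspace. We use one function for each case. For $\theta\ge2/\alpha$, let
$$\Lambda(C):=\frac{n}{2(n-p)}\log\frac{\tau_1}v,\qquad\Phi_\theta(C):=\frac1{2p}\max_{s\ge0}\big\{\log\det(I+sC)-sn\theta\ell\big\}.$$
Both are invariant under scaling of $C$, and both take values in $[0,n\log\operatorname{cond}(C)]$. For $\Phi_\theta$, the upper bound follows from $\log(1+s\lambda_i)\le\log\operatorname{cond}(C)+s\lambda_n$ and $\theta\ell\ge\lambda_n$.

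For a function $H$ of the matrix, define its excess in a contraction by
$$\mathcal E[H]:=\big(H(C')-H(C)+a_-\big)_+.$$
The next lemma identifies when the two excesses are small. Constants do not depend on $\theta$.

**Lemma 3.6.** *An expansion increases each of $\Lambda$ and $\Phi_\theta$ by at most $a_+$. The excesses $\mathcal E[\Lambda]$ and $\mathcal E[\Phi_\theta]$ have second moments at most $c$, and*
$$\mathbb E\,\mathcal E[\Lambda]\le c(\tau_{p+1}/\tau_1)^{1/4},\qquad\mathbb E\,\mathcal E[\Phi_\theta]\le c(\theta\ell/\tau_p)^{1/8}.$$

*Proof.* For either subspace factor, Lemma 2.1(i) gives
$$\Lambda(C')-\Lambda(C)-\log\gamma=\frac n{2(n-p)}\log\frac{\operatorname{tr}C'}{\gamma^2\operatorname{tr}C}.$$
Since $n/(n-p)\le p+1$, the claims on $\Lambda$ follow from Lemmas 2.1(ii) and 2.2(iii). An expansion does not decrease $\ell$, so Lemma 2.1(iv) gives the expansion bound for $\Phi_\theta$.

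Now consider a contraction. Write $T_s(C):=C(I+sC)^{-1}$ and $\ell':=\ell(C')$, and let $s'$ attain the maximum in $\Phi_\theta(C')$. Optimality gives $\operatorname{tr}T_{s'}(C')\le n\theta\ell'$, with equality if $s'>0$. This has two consequences.

- We have $s'\theta\ell'\le1$, and so $s'n\theta(\ell-\ell')\le X$.
- By Lemma 2.1(i), $\operatorname{tr}T_{s'}(C)\le\gamma^{-2}\operatorname{tr}T_{s'}(C')\le\gamma^{-2}n\theta\ell$. Thus $s'$ is at least the nonrandom number $s_*:=\min\{s\ge0:\operatorname{tr}T_s(C)\le\gamma^{-2}n\theta\ell\}$.

Using $s'$ as a candidate in $\Phi_\theta(C)$ and applying Lemma 2.1(iv), we obtain
$$2p\,\mathcal E[\Phi_\theta]\le X+\gamma^{-2}\operatorname{tr}\big(\Pi(I+s_*C)^{-1}\big)\le X+\gamma^{-2}\min\left\{p,\frac{\operatorname{tr}(Z^\top T_{s_*}(C)Z)}{n\xi}\right\}.$$
Lemma 3.5 gives the second moment bound. For the mean, we may assume that $\varrho:=\theta\ell/\tau_p\le1$. The numerator above has mean at most $p\gamma^{-2}n\theta\ell$. Splitting on the event $\{\xi\le\sqrt\varrho\,\tau_p\}$ and using Lemma 2.2(ii), the minimum has mean at most $c\varrho^{1/4}$. Finally, $\mathbb EX\le c\varrho^{1/8}$. ∎

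We will take the maximum of the two functions, so we need to know which one is larger.

**Lemma 3.7.**

(i) *If $\tau_p\le\theta\ell/2$, then $\Lambda-\Phi_\theta\ge\frac1{2p}\log(\tau_1/\tau_p)-c$.*

(ii) *In all cases, $\Phi_\theta-\Lambda\ge\frac1{2p}\log(\tau_1/\ell)-c\log(\theta\tau_1/\tau_{p+1})-c$.*

*Proof.* (i) Put $y:=sn\theta\ell/2\ge sn\tau_p$. Treating the first $p-1$ eigenvalues separately gives
$$\log\det(I+sC)-sn\theta\ell\le(p-1)\log(1+y\tau_1/\tau_p)-y\le(p-1)\log(\tau_1/\tau_p)+c.$$
Hence $\Phi_\theta\le\frac{p-1}{2p}\log(\tau_1/\tau_p)+c$.

The $n$ numbers $\lambda_i/\tau_1$ for $i<p$ and $\lambda_i/\tau_p$ for $i\ge p$ have sum at most $2n$. The arithmetic–geometric mean inequality gives $v^n\le2^n\tau_1^{p-1}\tau_p^{n-p+1}$. Thus $\Lambda\ge\frac12\log(\tau_1/\tau_p)-c$.

(ii) Group the indices by their residues modulo $p+1$. The eigenvalues in each group have sum at least $n\tau_{p+1}/(p+1)$. Therefore $\det(I+sC)\ge(sn\tau_{p+1}/(p+1))^{p+1}$, and $s=1/(n\theta\ell)$ gives
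$$\Phi_\theta\ge\frac{p+1}{2p}\log\frac{\tau_{p+1}}{\theta\ell}-c.$$
On the other hand, $v^n\ge\tau_{p+1}^p\ell^{n-p}$, so $\Lambda\le\frac12\log(\tau_1/\ell)+\frac p2\log(\tau_1/\tau_{p+1})$. ∎

For a single $\theta$, these lemmas leave a gap when $\tau_p$ is comparable to $\theta\ell$. Averaging over widely separated values of $\theta$ makes this gap negligible.

**Proposition 3.8.** *For every $\delta\in(0,1)$, there are a number $R$, depending only on $\delta$, $p$, and the update factors, and a scale-invariant function $\Psi$ such that:*

(i) *$0\le\Psi(C)\le n\log\operatorname{cond}(C)$, and an expansion increases $\Psi$ by at most $a_+$;*

(ii) *$\mathbb E\,\mathcal E[\Psi]^2\le c$, where $c$ does not depend on $\delta$;*

(iii) *$\mathbb E\,\mathcal E[\Psi]\le\delta$ whenever $\tau_1\ge R\lambda_n$.*

*Proof.* For an integer $J\ge2/\alpha$, define
$$\theta_j:=J^{2j},\qquad H_j:=\max\{\Lambda,\Phi_{\theta_j}\},\qquad\Psi:=\frac1J\sum_{j=1}^JH_j.$$
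Then $\mathcal E[\Psi]\le J^{-1}\sum_j\mathcal E[H_j]$. Moreover, $\mathcal E[H_j]$ is at most the excess of whichever function attains the maximum at $C'$. Parts (i) and (ii) therefore follow from Lemma 3.6.

Suppose that $\tau_1\ge R\lambda_n$, so that $\tau_1\ge R\ell$, where $R$ is large in terms of $J$. For every draw, passing from $C$ to $C'$ multiplies $\ell$ and each $\tau_i$ by factors in $[\gamma^2,1]$.

First let $\tau_{p+1}>\tau_1/J$. For large $R$, Lemma 3.7(ii) at $C'$ gives $H_j(C')=\Phi_{\theta_j}(C')$ for all $j$. Also, $\theta_j\ell/\tau_p\le J\theta_J/R\le1/J$. Hence $\mathbb E\,\mathcal E[H_j]\le cJ^{-1/8}$ for all $j$.

Now let $\tau_{p+1}\le\tau_1/J$, so that $\mathbb E\,\mathcal E[\Lambda]\le cJ^{-1/4}$. There are three kinds of index.

- If $\tau_p\ge J\theta_j\ell$, then $\mathbb E\,\mathcal E[H_j]\le\mathbb E\,\mathcal E[\Lambda]+\mathbb E\,\mathcal E[\Phi_{\theta_j}]\le cJ^{-1/8}$.
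- If $\tau_p\le\theta_j\ell/J$, then Lemma 3.7(i) applies at $C'$, because $J\ge2\gamma^{-2}$. Since $\tau_1(C')/\tau_p(C')\ge\gamma^2R/\theta_J$, we get $H_j(C')=\Lambda(C')$ for large $R$. Hence $\mathbb E\,\mathcal E[H_j]\le cJ^{-1/4}$.
- Otherwise $J^{2j-1}<\tau_p/\ell<J^{2j+1}$. This holds for at most one $j$, which contributes at most $c/J$ to the average.

In both cases $\mathbb E\,\mathcal E[\Psi]\le cJ^{-1/8}$. Choose $J$ so that this is at most $\delta$, and then choose $R$. ∎

### 3.4 Complexity and almost-sure convergence

We now count iterations twice, once through the volume and once through $\Psi$. The determinant of the resulting linear system is $\Gamma$.

**Theorem 3.9.** *Suppose that Assumptions 3.1–3.3 hold and $\Gamma>0$. There is a constant $c$, depending only on $p$ and the update factors, such that for every $\epsilon>0$,*
$$\mathbb E[K_\epsilon]\le c\left(\frac{\kappa_2^2}{\kappa_1}\,\frac{n\,(f(x_0)-f_{\rm low})}{\epsilon^2}+n\log\operatorname{cond}(S_0)+\left|\log\frac{\kappa_2\sqrt n\,\sigma_1(C_0)}\epsilon\right|+1\right).$$
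*Moreover, $\liminf_{k\to\infty}\|\nabla f(x_k)\|=0$ almost surely.*

*Proof.* Let $\delta\in(0,1)$ be chosen later. Until then, $c$ does not depend on $\delta$. Take $R$ and $\Psi$ from Proposition 3.8, and set
$$v_*:=\frac{\delta^8\epsilon^2}{n\kappa_2^2p^2R^2},\qquad y_k:=\frac12\log\frac{v(C_k)}{v_*},\qquad d_\pm:=b_\pm+\frac pna_\pm.$$
By Lemma 2.1(i), $y_k$ increases by $d_+$ on a successful iteration and decreases by $d_-$ otherwise. Note that $b_\pm\le d_\pm\le a_\pm+b_\pm$.

Fix $N$ and put $T:=\min\{K_\epsilon,N\}$. Among the iterations $k<T$, let $N_+$ and $N_-$ be the expected numbers of successful and unsuccessful ones. Let $L_+$ be the expected number of successful ones with $y_k\ge-d_+-d_-$. Let $L_-$ be the expected number of unsuccessful ones with $y_k\ge0$.

*The volume count.* An iteration counted in $L_+$ has $\tau_1(C_k)\ge v(C_k)\ge v_*/c$. By Equations (1) and Lemma 2.2(i), the event $\{r_k^2<\delta^2\tau_1(C_k)\}$ has conditional probability at most $5\delta$. Outside this event, such an iteration decreases $f$ by at least $\kappa_1\delta^2v_*/c$. Hence
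$$L_+\le\frac{c\,(f(x_0)-f_{\rm low})}{\kappa_1\delta^2v_*}+5\delta\,\mathbb ET.\tag{5}$$
The quantity $(y_k+d_-)_+$ increases only on iterations counted in $L_+$, and then by at most $d_+$. It decreases by $d_-$ on those counted in $L_-$. Thus $\mathbb E(y_T+d_-)_++d_-L_-\le(y_0+d_-)_++d_+L_+$. With $A:=1+|y_0|+L_+$, this gives
$$L_-\le cA\qquad\text{and}\qquad d_+N_+-d_-N_-=\mathbb Ey_T-y_0\le cA.\tag{6}$$

*The shape count.* Let $\mathcal E_k$ be the excess of $\Psi$ at iteration $k$ if that iteration is unsuccessful, and zero otherwise. Its conditional mean given $\mathcal F_{k-1}$ is always at most $c$. We claim that it is at most $c\delta$ when $k<T$ and $y_k<0$.

If $\tau_1(C_k)\ge R\lambda_n(C_k)$, this is Proposition 3.8(iii). Otherwise, Lemma 2.2(i) and Markov's inequality show that, outside an event of conditional probability $6\delta^2$,
$$\|U_k^\top h_k\|^2\ge\frac{\delta^4\lambda_n\epsilon^2}n\qquad\text{and}\qquad r_k^2\le\operatorname{tr}(U_k^\top C_kU_k)\le\frac{pR\lambda_n}{\delta^2}.$$
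Since $\lambda_n\le v(C_k)<v_*$, these imply $\|U_k^\top h_k\|\ge\kappa_2r_k^2$, and the iteration is successful. The claim follows from Cauchy–Schwarz and Proposition 3.8(ii).

The expected number of iterations $k<T$ with $y_k\ge0$ is at most $L_++L_-\le cA$. Summing the changes in $\Psi$ and using $\Psi(C_T)\ge0$, we obtain
$$a_-N_--a_+N_+\le\Psi(C_0)+cA+c\delta\,\mathbb ET.\tag{7}$$

*Combining the counts.* Since $a_-d_+-a_+d_-=\Gamma$,
$$\Gamma\,(N_++N_-)=(a_++a_-)(d_+N_+-d_-N_-)+(d_++d_-)(a_-N_--a_+N_+).$$
We have $N_++N_-=\mathbb ET$ and $\Gamma>0$, so Inequalities (5)–(7) give
$$\mathbb ET\le c_0\left(1+|y_0|+\Psi(C_0)+\frac{f(x_0)-f_{\rm low}}{\kappa_1\delta^2v_*}+\delta\,\mathbb ET\right),$$
where $c_0\ge1$ depends only on $p$ and the update factors. Choose $\delta=1/(2c_0)$ and let $N\to\infty$. The stated bound follows from Proposition 3.8(i) and $|\log(v(C_0)/\lambda_1(C_0))|\le\log\operatorname{cond}(S_0)$.

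Finally, apply the bound conditionally on $\mathcal F_{j-1}$, starting from iteration $j$ with $\epsilon=1/m$. Almost surely, for all integers $j\ge0$ and $m\ge1$, some $k\ge j$ satisfies $\|g_k\|\le1/m$. ∎

With interpolation models and fixed $p$, Theorem 3.9 gives $\mathcal O(n\epsilon^{-2})$ expected function evaluations.

## 4 Collapse of the ellipsoid

In this section we show that the condition $\Gamma>0$ cannot be weakened. A small initial ball produces a run of expansions, which opens a gap between the $p$ longest axes and the rest. When $\Gamma\le0$, later contractions are not enough to close this gap, and the iterates remain near one affine subspace.

### 4.1 Formation of a gap

Let $\vartheta(C):=\sigma_{p+1}/\sigma_p$, and let $\Pi^*(C)$ project orthogonally onto the span of the $p$ longest axes. When $\chi:=\omega\vartheta(C)$ is small, an update nearly preserves this span and only rescales it.

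**Lemma 4.1.** *For either subspace factor $\gamma$,*
$$\left|\log\frac{\sigma_i(C')}{\gamma\sigma_i(C)}\right|\le c\chi\quad(i\le p),\qquad\left|\log\frac{\sigma_i(C')}{\sigma_i(C)}\right|\le c\chi\quad(i>p),$$
*and $\|\Pi-\Pi^*(C)\|+\|\Pi-\Pi^*(C')\|\le c\chi$.*

*Proof.* The numbers $\sigma_i(C')$ are the singular values of $DC^{1/2}$. By Lemma 2.2(iii),
$$\|DC^{1/2}-\gamma C^{1/2}\|\le c\chi\sigma_p\qquad\text{and}\qquad\|C^{-1/2}D^{-1}-C^{-1/2}\|\le c\chi/\sigma_{p+1}.$$
Weyl's inequality gives $|\sigma_i(C')/(\gamma\sigma_i)-1|\le c\chi$ for $i\le p$, and $|\sigma_i/\sigma_i(C')-1|\le c\chi$ for $i>p$. By Lemma 2.1(i), these ratios lie in a fixed compact subset of $(0,\infty)$, so the logarithmic bounds follow.

For projectors of equal rank, $\|\Pi-\Pi^*\|=\|(I-\Pi)\Pi^*\|$. Since $C\succeq\sigma_p^2\Pi^*(C)$, we get $\|\Pi-\Pi^*(C)\|\le\|(I-\Pi)C^{1/2}\|/\sigma_p\le\chi$. The same argument applies to $C'$, because $(I-\Pi)DC^{1/2}=(I-\Pi)C^{1/2}$ and $\sigma_p(C')\ge\sigma_p/c$. ∎

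To describe the initial run, let $\overline C_0=I$, and obtain $\overline C_{k+1}$ from $\overline C_k$ by an expansion with the draw $Z_k$. For $\vartheta_*\in(0,1)$, let $k_*$ be the first $k$ with $\vartheta(\overline C_k)\le\vartheta_*$.

**Lemma 4.2.** *The time $k_*$ is almost surely finite, and the range of $\Pi^*(\overline C_{k_*})$ is uniformly distributed. Suppose that Assumptions 3.1–3.3 hold, $S_0=I$, and $g_0\ne0$. Then almost surely, for all sufficiently small $\Delta_0$, the first $k_*$ iterations are successful. In that case $C_k=\Delta_0^2\overline C_k$ and $\|x_k-x_0\|\le\Delta_0\sum_{j<k_*}\sigma_1(\overline C_j)$ for $k\le k_*$.*

*Proof.* Take $\gamma=\gamma_{\rm inc}^{\rm sub}$. The range of $\Pi$ is the graph of $\Sigma_2\Theta\Sigma_1^{-1}$ over the range of $\Pi^*$, so $\|\Pi-\Pi^*\|\le\|\Theta\|$. Thus $D=(I+E)D^*$, where $D^*:=I+(\gamma-1)\Pi^*$ and $\|E\|\le(\gamma-1)\|\Theta\|$.

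The matrix $D^*$ divides $\vartheta$ by exactly $\gamma$. The factor $I+E$ changes each singular value by a factor in $[1-\|E\|,1+\|E\|]$. Hence there is $t_0>0$, independent of $C$, such that $\|\Theta\|\le t_0$ implies $\vartheta(C')\le\gamma^{-1/2}\vartheta(C)$. This event has a fixed positive conditional probability, so arbitrarily long runs of it occur almost surely. Since $\vartheta\le1$ always, $k_*<\infty$.

The law of $(\overline C_k)$ is invariant under orthogonal conjugation, and $k_*$ depends only on eigenvalues. This gives uniformity.

Almost surely, $U_k^\top\overline C_k^{1/2}g_0\ne0$ for all $k$. If the iterations before $k$ are successful, then $g_k=g_0+\mathcal O(\Delta_0)$. Hence $\|U_k^\top h_k\|$ has exact order $\Delta_0$, while $r_k^2=\mathcal O(\Delta_0^2)$. Lemma 3.4(ii) and induction over $k<k_*$ complete the proof. ∎

### 4.2 Non-convergence and slow convergence

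The next theorem applies in particular to every smooth strongly convex function and every starting point other than its minimizer. Define
$$\Sigma:=2(a_++a_-)+b_++b_-\qquad\text{and}\qquad\nu:=(a_++a_-)/\Sigma.$$

**Theorem 4.3.** *Suppose that Assumptions 3.1–3.3 hold, $S_0=I$, and $g_0\ne0$. Suppose that $\mathcal L:=\{x:f(x)\le f(x_0)\}$ is bounded and contains finitely many stationary points. For every $\zeta\in(0,1)$, there is $\epsilon>0$ with the following properties.*

(i) *If $\Gamma<0$, then $\liminf_{\Delta_0\downarrow0}\mathbb P(K_\epsilon=\infty)\ge1-\zeta$.*

(ii) *If $\Gamma=0$, then $\liminf_{\Delta_0\downarrow0}\mathbb P(K_\epsilon\ge\Delta_0^{-\beta})\ge1-\zeta$ for every $\beta\in(0,\nu)$.*

*Proof.* Let $\mathcal Z$ be the set of stationary points in $\mathcal L$. A uniformly distributed $p$-dimensional subspace almost surely contains none of the vectors $z-x_0$, $z\in\mathcal Z$. Choose $d>0$ so that, with probability at least $1-\zeta/2$, all of them are at distance at least $3d$ from it. By compactness, there is $\epsilon>0$ such that $\|\nabla f(x)\|>\epsilon$ whenever $x\in\mathcal L$ and $\operatorname{dist}(x,\mathcal Z)\ge d$.

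Fix $q\in(0,1)$, with $q^2\nu>\beta$ in case (ii). The number $\vartheta_*$ is chosen at the end, and constants do not depend on $\vartheta_*$ or $\Delta_0$. Let $\mathcal A$ be the event that $\|x_k-x_0\|\le d$ for all $k\le k_*$, and that
$$\vartheta(C_{k_*})\le\vartheta_*,\qquad\frac{\sigma_1(C_{k_*})^2}{\sigma_n(C_{k_*})}\le\Delta_0^q,\qquad\min_{z\in\mathcal Z}\|(I-\Pi^*(C_{k_*}))(z-x_{k_*})\|\ge2d.$$
Lemma 4.2 gives $\liminf_{\Delta_0\downarrow0}\mathbb P(\mathcal A)\ge1-\zeta/2$, and $K_\epsilon>k_*$ on $\mathcal A$. We condition on a history in $\mathcal A$ and count iterations from $k_*$, keeping the symbol $\Delta_0$ for the original radius.

*The trap.* Let $\mathcal G_k:=\{\sum_{j<k}\chi_j\le\delta_0\}\in\mathcal F_{k-1}$, where $\delta_0\in(0,1]$. Since $(I-\Pi_k)(x_{k+1}-x_k)=0$, Lemma 4.1 shows that iteration $k$ changes $(I-\Pi^*(C_k))(z-x_k)$ by at most $c\chi_k\operatorname{diam}\mathcal L$. We can therefore fix $\delta_0$ so that, on $\mathcal G_k$, we have $\operatorname{dist}(x_k,\mathcal Z)\ge d$ and hence $\|g_k\|>\epsilon$.

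Define
$$W_k:=\sum_{j<k}\log\gamma_j^{\rm sub},\qquad V_k:=\sum_{j<k}\log\gamma_j^{\rm ful},\qquad Y_k:=2W_k+V_k.$$
Checking the two possible increments gives the identity
$$W_k=\nu Y_k-\frac\Gamma\Sigma\,k.\tag{8}$$
On $\mathcal G_k$, Lemma 4.1 shows that, up to constant factors, the $p$ longest semi-axes have been multiplied by $e^{W_k+V_k}$ and the others by $e^{V_k}$. Hence
$$\vartheta(C_k)\le c\vartheta_*e^{-W_k}\qquad\text{and}\qquad\frac{\sigma_1(C_k)^2}{\sigma_n(C_k)}\le c\Delta_0^qe^{Y_k}\qquad\text{on }\mathcal G_k.\tag{9}$$

*Contractions are unlikely unless $Y_k$ is large.* An unsuccessful iteration has $\|U_k^\top h_k\|<\kappa_2\sigma_1(C_k)^2$, whereas $\|h_k\|\ge\epsilon\sigma_n(C_k)$ on $\mathcal G_k$. By Lemma 2.2(i) and Inequalities (9), its conditional probability on $\mathcal G_k$ is at most
$$\min\{1,c\Delta_0^qe^{Y_k}\}\le c\,\Delta_0^{q^2\nu}e^{q\nu Y_k}.$$
Put $w_k:=\mathbb E[e^{-q\nu Y_k}\mathbf 1_{\mathcal G_k}]$ and $\varphi:=e^{-q\nu(2a_++b_+)}<1$. A success multiplies $e^{-q\nu Y_k}$ by $\varphi$, and a failure multiplies it by a constant. Thus $w_{k+1}\le\varphi w_k+c\Delta_0^{q^2\nu}$, and so
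$$w_k\le\varphi^k+c\Delta_0^{q^2\nu}.\tag{10}$$

*The probability of escape.* If $\mathcal G_N$ fails, then $\sum_{k<N}\chi_k\mathbf 1_{\mathcal G_k}>\delta_0$, and therefore $\sum_{k<N}\chi_k^q\mathbf 1_{\mathcal G_k}>\delta_0^q$. The variable $\omega_k$ is independent of $\mathcal F_{k-1}$ and has a finite $q$th moment. Markov's inequality, (8)–(10), and $\Gamma\le0$ give
$$\mathbb P(\mathcal G_N^{\,\complement})\le c\vartheta_*^q\sum_{k<N}e^{q\Gamma k/\Sigma}w_k\le c_1\vartheta_*^q\left(1+\Delta_0^{q^2\nu}\sum_{k<N}e^{q\Gamma k/\Sigma}\right),$$
with $c_1$ independent of $N$, $\vartheta_*$, and $\Delta_0$.

If $\Gamma<0$, let $N\to\infty$. If $\Gamma=0$, take $N=\lceil\Delta_0^{-\beta}\rceil$. In both cases the bracket tends to one as $\Delta_0\downarrow0$. Choosing $\vartheta_*$ with $c_1\vartheta_*^q\le\zeta/2$ proves the theorem. ∎

**Remark 4.4.** On the trapping event in case (i), $\sum_k\chi_k<\infty$, so the sampled subspaces converge by Lemma 4.1. For doubling and halving, $\Gamma=0$ and $\nu=1/3$. Thus the cost is at least $\Delta_0^{-\beta}$ for every $\beta<1/3$, whereas any smaller value of $\gamma_{\rm inc}^{\rm sub}>1$ makes it $\mathcal O(\log(1/\Delta_0))$. This does not conflict with the experiments of [8], which use clipping.

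**Remark 4.5.** Neither Step 2 nor the single acceptance threshold causes the collapse. Without Step 2, the argument of Lemma 3.4 gives success when $\|U_k^\top h_k\|\ge c(r_k^2+\Delta_k^2)$. This is enough for the proof above, since then $\Delta_k\le c\,\sigma_n(C_k)$ during the initial run and on $\mathcal G_k$. Also, for quadratic $f$ with determined quadratic interpolation, $\rho_k=1$, so the values of $\eta_1$ and $\eta_2$ are irrelevant.

## 5 Convergence at the threshold

For $p=1$, we show that the trap at $\Gamma=0$ is temporary. Here $U_k$ is a single vector $u_k$, and a contraction adds a multiple of $1/r_k^2$ to $\operatorname{tr}(C_k^{-1})$ before global scaling. The next lemma bounds this increment on the event where a contraction is possible.

**Lemma 5.1.** *Let $C\succ0$, $h\ne0$, and $\kappa>0$, and let $u$ be uniform on the unit sphere. Then, with $c$ depending only on $n$,*
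$$\mathbb E\left[\frac{\mathbf 1\{|u^\top h|\le\kappa\,u^\top Cu\}}{u^\top Cu}\right]\le\frac{c\kappa}{\|h\|}.$$

*Proof.* Write $u=(sw+u')/\sqrt{1+s^2}$, where $w=h/\|h\|$ and $u'$ is a unit vector orthogonal to $w$. The variable $s$ is independent of $u'$ and has density proportional to $(1+s^2)^{-n/2}$. Given $u'$, write
$$\pi(s):=\frac\kappa{\|h\|}(sw+u')^\top C(sw+u')=A(s-s_0)^2+B,\qquad A,B>0.$$
The event implies $|s|\le\pi(s)$. Since $n\ge2$, it suffices to bound $\int_{\{|s|\le\pi(s)\}}ds/\pi(s)$ by an absolute constant.

For $|s|\le|s_0|/2$, the values of $\pi$ lie in $[\pi_*,9\pi_*]$, where $\pi_*=As_0^2/4+B$. This region contributes at most $18$. For $|s|>|s_0|/2$, the variable $y=s-s_0$ satisfies $|y|\le3|s|\le6\max\{Ay^2,B\}$. Thus $|y|\le6B$ or $|y|\ge1/(6A)$, and each of these sets contributes at most $12$. ∎

Together with Theorem 4.3(i), the next result shows that for $p=1$, almost-sure global convergence holds if and only if $\Gamma\ge0$.

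**Theorem 5.2.** *Suppose that Assumptions 3.1–3.3 hold, $p=1$, and $\Gamma\ge0$. Then $\liminf_{k\to\infty}\|\nabla f(x_k)\|=0$ almost surely. The same holds with no global update at all, that is, with $\gamma_{\rm inc}^{\rm ful}=\gamma_{\rm dec}^{\rm ful}=1$.*

*Proof.* We first show that $\mathbb E\sum_k\|h_k\|<\infty$. We have $\operatorname{tr}(\Pi_kC_k)=u_k^\top C_k^2u_k/u_k^\top C_ku_k\ge r_k^2$. By Lemma 2.1(ii), a contraction decreases $\tau_1(C_k)$ by at least $r_k^2/c$, and an expansion increases it by at most $c\tau_1(C_k)$. Since also $r_k^2\le n\tau_1(C_k)$,
$$\sum_{k<N}r_k^2\le c+c\sum_{k<N,\ k\text{ successful}}\tau_1(C_k).$$
Let $A_N:=\mathbb E\sum_{k<N}r_k^2=\mathbb E\sum_{k<N}\tau_1(C_k)$, which is finite. Use $\tau_1\le r_k^2/\delta+\tau_1\mathbf 1\{r_k^2<\delta\tau_1\}$ with Lemmas 3.4(i) and 2.2(i). This gives $A_N\le c+c/\delta+c\sqrt\delta A_N$. Taking $\delta$ small shows that $\mathbb E\sum_kr_k^2<\infty$.

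By Lemma 3.4, every iteration satisfies
$$|u_k^\top h_k|\le\kappa_2r_k^2+\big(f(x_k)-f(x_{k+1})\big)/\kappa_1.$$
The conditional mean of the left side is a fixed multiple of $\|h_k\|$. Hence $\mathbb E\sum_k\|h_k\|<\infty$.

Next put $T_k:=\operatorname{tr}(C_k^{-1})$, so that $\|g_k\|^2\le T_k\|h_k\|^2$. Let $\varepsilon_k:=1/(T_kr_k^2)$ on unsuccessful iterations and $\varepsilon_k:=0$ otherwise. Lemmas 3.4(ii) and 5.1 give $\mathbb E[\|g_k\|^2\varepsilon_k\mid\mathcal F_{k-1}]\le c\|h_k\|$. Almost surely, therefore,
$$h_k\to0\qquad\text{and}\qquad\sum_k\|g_k\|^2\varepsilon_k<\infty.$$

Consider such an outcome, and suppose that $\liminf_k\|g_k\|>0$. Then $\sum_k\varepsilon_k<\infty$. Define $W_k$ and $V_k$ as in Section 4, now from iteration zero. Lemma 2.1(iii) gives
$$e^{2V_{k+1}}T_{k+1}\le(1+c\varepsilon_k)\,e^{2V_k}T_k,$$
so the matrices $e^{2V_k}C_k^{-1}$ are bounded. Their determinants equal $e^{-2W_k}\det C_0^{-1}$, so $W_k$ is bounded below.

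The condition $\Gamma\ge0$ gives $V_k\ge(b_-/a_-)W_k$, and this also holds when $b_+=b_-=0$. Hence $V_k$ is bounded below, and $T_k$ is bounded. But then $\|g_k\|^2\le T_k\|h_k\|^2\to0$, a contradiction. ∎

## 6 Conclusion

We determined when the metric-guided ellipsoid of RETRO can do without eigenvalue clipping. For every $p<n$, an $\mathcal O(n\epsilon^{-2})$ bound with logarithmic dependence on the initial radius holds if and only if
$$\frac{\log\gamma_{\rm inc}^{\rm sub}}{\log(1/\gamma_{\rm dec}^{\rm sub})}<\frac{\log\gamma_{\rm inc}^{\rm ful}}{\log(1/\gamma_{\rm dec}^{\rm ful})}.$$
Equality forces at least polynomial dependence on the inverse initial radius. The reverse inequality causes failure even on strongly convex functions.

Several points remain open. We have not decided convergence at $\Gamma=0$ for $p\ge2$. The positive results use a single acceptance threshold, so they do not cover iterations that accept a step and leave the ellipsoid unchanged. Finally, the constant in Theorem 3.9 is independent of $n$, but the proof gives a large value that deteriorates as $p$ grows or $\Gamma\downarrow0$, and we have not tested the method numerically.
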